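# The Query Complexity of Neural Frailty Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a neural frailty machine applies a frailty transform $G$ to the time integral of a network. Implementations replace the integral by quadrature, while the existing guarantees treat it as exact. We ask how many network evaluations per observation valid training requires. For ReLU networks of logarithmic depth and polynomial width, in a study of $n$ subjects with a fixed end of follow-up, Clenshaw–Curtis and Gauss–Legendre quadrature need $\exp(\Theta(\log^2 n))$ nodes for consistency. We then allow arbitrary randomized, adaptive losses and determine, for every frailty law, the exact number of evaluations that a strictly proper loss needs. This number is finite if and only if $G'$ or $1/G'$ is a polynomial. Among nondegenerate positive frailties it is finite only for the gamma law, where it equals three. An explicit three-evaluation loss attains the usual nonparametric rates, up to logarithmic factors, in the same setting where quadrature fails.

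## 1 Introduction

Frailty models extend Cox regression by multiplying the hazard by an unobserved random effect [11]. Wu et al. [23] combined them with deep learning in the neural frailty machine (NFM). A network $\nu(t,z)$ represents the log-hazard given the frailty, and the survival function is $\exp\{-G(\int_0^t e^{\nu(s,z)}ds)\}$. They prove rates of convergence for the maximizer of the exact likelihood, and they train the model by computing the integral with Clenshaw–Curtis quadrature.

Two obstacles separate these estimators. Quadrature is accurate for a fixed smooth integrand, but a trained network can adapt to the nodes. Random nodes remove this problem when $G$ is linear, but with frailty the integral sits inside a nonlinear function, so an unbiased integral gives a biased loss. This leads to our question: *how many evaluations of the network per observation does an NFM need, and how does the answer depend on the frailty?* Our contributions are the following.

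- **The cost of quadrature.** At the network sizes used in the theory of [23], the number of nodes needed for consistency is $\exp(\Theta(\log^2 n))$. No polynomial number of nodes is enough. Without frailty we also identify the wrong limit.
- **The exact cost of a proper loss.** Let $g=G'$ be nonconstant. If $g$ or $1/g$ is a polynomial of degree $q$ whose root multiplicities have greatest common divisor $r$, then exactly $q+q/r+1$ evaluations are needed. Otherwise no finite number suffices. This characterizes the gamma law among nondegenerate positive frailties.
- **A three-evaluation estimator.** For gamma frailty with unknown variance, we give an explicit loss and prove its rate of convergence in both NFM architectures.

## 2 Related works

### 2.1 Quadrature in neural survival models

Statistical analyses of neural hazard and intensity models work with an exactly computed objective [23, 24, 25]. Yara and Terada [24] list quadrature error among the things that a computational guarantee would have to address. The closest result on that error is due to Lee, Kim and Do [12]. They train a hazard network by $K$-point Gauss–Legendre quadrature and bound the error for a given hazard with $2K$ derivatives. Their bound is not uniform over networks. Theorem 4.4 describes the maximizer of their objective, and of the objective of [23], over ReLU networks.

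### 2.2 Networks trained on integral losses

Overfitting to fixed nodes is known in neural PDE solvers [19], where unbiased stochastic rules are a remedy [21]. Grohs and Voigtlaender [7] show that neural approximation classes are hard to integrate from point samples. In our setting the nodes move with the data, the networks have bounded output, and the issue is statistical consistency. Our construction borrows the angle folding of Ben-Tal and Nemirovski [4] and the use of depth for folding from [14].

### 2.3 Proper scoring rules and unbiased estimation

Dawid and Musio [5, Section 3.5] describe Bregman scores of the hazard, which are proper under unknown censoring. The losses in our upper bounds are unbiased estimates of members of their family. Parry, Dawid and Lauritzen [16] classify the proper scores that use finitely many derivatives of a density at the observed point. We allow randomized queries anywhere, made to $\nu$ and not to the density.

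The link between unbiased estimation and polynomials goes back to Halmos [9], and we use the degree bound for decision trees [15]. These ideas obstruct a given nonpolynomial objective. Our lower bound has to apply to all proper losses at once.

## 3 Methodology

### 3.1 The model and its quadrature objective

We observe $n$ independent copies of $(T,\delta,Z)$, where $T=\tilde T\wedge C\in[0,\tau]$, $\delta=I(\tilde T\le C)$ and $Z\in[-1,1]^d$. A frailty $\omega$ with parameter $\theta$ has transform $G_\theta(x)=-\log \mathbb E e^{-\omega x}$, with derivative $g_\theta$. For $\psi=(\nu,\theta)$, put
$$A_\nu(t,z)=\int_0^t e^{\nu(s,z)}ds,\qquad \Lambda_\psi=G_\theta(A_\nu),\qquad \lambda_\psi=e^{\nu}g_\theta(A_\nu).$$
Then $\lambda_\psi$ is the hazard of $\tilde T$ given $Z$. In the fully neural (FN) scheme of [23], $\nu$ is a single network. In the proportional frailty (PF) scheme, $\nu(t,z)=h(t)+m(z)$. The log-likelihood is
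$$l(\psi)=\delta\,\nu(T,Z)+\delta\log g_\theta(A_\nu(T,Z))-G_\theta(A_\nu(T,Z)).$$

Let $(x_k,w_k)$ be either the Clenshaw–Curtis rule on $[0,1]$, with nodes $(1-\cos(k\pi/K))/2$ for $0\le k\le K$, or the $K$-point Gauss–Legendre rule. Both have positive weights and are exact for polynomials of degree at most $K$. The **quadrature objective** $l^K$ is $l$ with $A_\nu$ replaced by
$$A^K_\nu(t,z)=t\sum_k w_k e^{\nu(x_kt,z)}.$$

### 3.2 Losses with a bounded number of queries

Fix $G$ and a covariate value, and drop $z$ from the notation. A **$K$-query loss** is a procedure that receives $(t,\delta)$ and an independent random seed, queries $\nu\in C^\infty[0,\tau]$ at no more than $K$ points, and returns an integrable real number. The points may be chosen adaptively. A query returns the value of $\nu$ and all its derivatives. The procedure may depend on $G$, but not on the censoring law.

Let $\bar\ell(t,\delta;\nu)$ be the mean output over the seed. Since the loss is meant for gradient training, we require the following regularity throughout. Along each finite-dimensional affine family $\nu+\sum_j\epsilon_j\eta_j$, the mean $\bar\ell$ and its first two derivatives in $\epsilon$ exist and are jointly continuous in $(t,\epsilon)$.

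Let $\mathcal O$ be $C^\infty[0,\tau]$, or its intersection with an open ball of some $C^j$ norm. The loss is **strictly proper** on $\mathcal O$ if the following holds for all $\nu_0\in\mathcal O$ and $c\in(0,\tau]$. When the data come from $\nu_0$ with $C\equiv c$, the risk $\mathbb E\bar\ell(T,\delta;\nu)$ is minimized over $\mathcal O$ exactly by those $\nu$ that equal $\nu_0$ on $[0,c]$. Averaging over $c$ gives propriety under every independent censoring law.

The **query complexity** $K^*(G)$ is the least $K$ for which a strictly proper $K$-query loss exists. It will turn out not to depend on $\mathcal O$.

### 3.3 A three-query loss for gamma frailty

Gamma frailty has $g_\theta(x)=1/(1+\theta x)$, so the reciprocal hazard $1/\lambda_\psi=e^{-\nu}(1+\theta A_\nu)$ is affine in the integral. Draw $s_1,s_2$ independently and uniformly from $[0,T]$, and let $s_-\le s_+$ be their ordered values. Writing $\nu(s)$ for $\nu(s,Z)$, define
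$$\ell_3(\psi)=\frac{\delta}{2}e^{-2\nu(T)}\big(1+\theta Te^{\nu(s_1)}\big)\big(1+\theta Te^{\nu(s_2)}\big)-Te^{-\nu(s_1)}-\frac{\theta T^2}{2}e^{\nu(s_-)-\nu(s_+)}.\tag{1}$$
This evaluates the network only at $T$, $s_1$ and $s_2$. Its mean over $s_1,s_2$ is $\frac\delta2\lambda_\psi(T,Z)^{-2}-\int_0^T\lambda_\psi(t,Z)^{-1}dt$.

Let $\psi_0=(\nu_0,\theta_0)$ be the true parameter, with hazard $\lambda_0$ and cumulative hazard $\Lambda_0$. The compensator identity
$$\mathbb E[\delta f(T,Z)]=\mathbb E\int_0^Tf(t,Z)\lambda_0(t,Z)\,dt\tag{2}$$
shows that (1) is a least squares criterion for the reciprocal hazard:
$$\mathbb E[\ell_3(\psi)-\ell_3(\psi_0)]=\frac12\,\mathbb E\int_0^T\Big(\frac1{\lambda_\psi}-\frac1{\lambda_0}\Big)^2\lambda_0\,dt.\tag{3}$$

## 4 Statistical guarantees

**Proof strategy.** All subjects who reach $\tau$ share the same quadrature nodes. A network that dips at those nodes hides these subjects from the objective at almost no cost elsewhere. For the lower bound on queries, propriety makes the loss locally a function of $\nu(t)+\log g(A_\nu(t))$, while a query budget makes it a polynomial in $A_\nu(t)$. An eigenvector argument shows that both can hold only if two consecutive powers of $g$ are polynomials.

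**Condition 4.1 (True parameter).** The set $\Theta\ni\theta_0$ is a compact interval, and $g_\theta(x)$ is positive and $C^1$ on $\Theta\times[0,\infty)$. For an integer $\beta\ge1$, the function $\nu_0$ (FN), or each of $h_0$ and $m_0$ (PF), has $C^\beta$ norm at most $M$.

**Condition 4.2 (End of study).** Given $Z$, the time $C\le\tau$ is independent of $\tilde T$ and has a uniformly bounded density on $[0,\tau)$. The probability $\mathbb P(C=\tau\mid Z)$ is bounded away from zero.

An atom at $\tau$ is the usual end-of-study assumption in frailty theory [11]. The case $C\equiv\tau$ is allowed.

**Condition 4.3 (Sieve space).** Each network is a fully connected ReLU network with output clipped to $[-B,B]$, where $B$ is a sufficiently large constant. It has $L\asymp\log n$ hidden layers of width $W$, with $n^{a_1}\le W\le n^{a_2}$ for constants $0<a_1\le a_2<1/2$. The parameter $\theta$ ranges over $\Theta$.

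A maximizer or minimizer means any measurable element of the sieve whose sample average objective is within $1/n$ of the optimum. As in [23], $d_H^2(\psi,\psi_0)$ is the squared Hellinger distance between the conditional laws of $(T,\delta)$, averaged over $Z$. We write $\|\cdot\|$ for the norm of $L_2(dt\otimes\mathbb P_Z)$.

**Theorem 4.4 (Number of quadrature nodes).** *Assume Conditions 4.1–4.3, in either scheme. Let $\hat\psi=(\hat\nu,\hat\theta)$ maximize the quadrature objective with $K=K_n$. There are positive constants $c_1,c_2,K_0,\epsilon_0$ with the following properties.*

*(a) If $K_0\le K_n\le\exp(c_1\log^2n)$, then $\mathbb P\{d_H(\hat\psi,\psi_0)\ge\epsilon_0\}\to1$.*

*(b) If $K_n\ge\exp(c_2\log^2n)$, then $d_H(\hat\psi,\psi_0)\to0$ in probability.*

*(c) In the FN scheme with $G(x)=x$, if $K_n\to\infty$ and $K_n\le\exp(c_1\log^2n)$, then $\|\hat\nu-\nu^\dagger\|\to0$ in probability. Here $\nu^\dagger$ is the clipping to $[-B,B]$ of*
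$$\log\frac{\lambda_0(t,z)\,\mathbb P(T\ge t\mid Z=z)}{\mathbb P(t\le T<\tau\mid Z=z)}.$$

The ratio in (c) is the hazard obtained by deleting every subject who reaches the end of the study. It is not integrable at $\tau$. The limiting estimate of the probability of surviving to $\tau$ therefore tends to zero as $B$ grows, whatever the true probability is.

The next theorem does not use Conditions 4.1–4.3. Its hypothesis holds for every frailty law other than the point mass at zero.

**Theorem 4.5 (Query complexity).** *Let $G(x)=\int_0^xg$, where $g$ is positive and real-analytic on $(0,\infty)$ and integrable at $0$.*

*(a) If $g$ is constant, then $K^*(G)=1$.*

*(b) Suppose $g$ or $1/g$ is a polynomial of degree $q\ge1$, and let $r$ be the greatest common divisor of the multiplicities of its complex roots. Then*
$$K^*(G)=q+\frac qr+1.$$

*(c) In every other case, $K^*(G)=\infty$.*

*The upper bounds use only values of $\nu$. Randomization is necessary: for every $G$ and every finite $K$, no deterministic $K$-query loss is strictly proper.*

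**Corollary 4.6 (Characterization of gamma frailty).** *Let $\omega$ be nondegenerate and almost surely positive. Then $K^*(G)=3$ if $\omega$ has a gamma law, and $K^*(G)=\infty$ otherwise.*

**Theorem 4.7 (Rate of convergence with three queries).** *Assume Conditions 4.1–4.3 with gamma frailty and $\Theta\subset[0,\infty)$. In the FN scheme let $d_*=d+1$. In the PF scheme let $d_*=d$, and assume that $m_0(Z)$ is nondegenerate. Take $W\asymp n^{d_*/(4\beta+2d_*)}$. Draw $s_1,s_2$ once for each observation, and let $\hat\psi$ minimize the sample average of (1). Then, up to logarithmic factors,*
$$d_H(\hat\psi,\psi_0)=O_{\mathbb P}\big(n^{-\beta/(2\beta+d_*)}\big).$$

**Remark 4.8.** The exponent obtained in [23] is $\beta/(2\beta+2d_*)$. The better exponent above is the familiar one for neural estimators with exact objectives [3, 25]. What is new is that three evaluations per observation attain it.

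**Remark 4.9.** Theorem 4.4 does not contradict the theorems of [23], which concern the exact likelihood and networks confined to a Hölder ball. Their training procedure does not enforce such a constraint. Theorem 4.4 shows that once quadrature is used, the constraint cannot be weakened to a bound on the output, as is customary in neural sieve theory [6].

## 5 Discussion and conclusion

The frailty law determines whether an NFM has a proper loss of bounded cost. Gamma frailty needs three evaluations, and every other nondegenerate positive frailty needs unboundedly many. Even for gamma frailty one has to leave the likelihood, which has no unbiased finite-query estimate (see the end of Appendix B).

The results have three limitations. First, Theorems 4.4 and 4.7 concern near-global optimizers. They do not say what a particular gradient method finds, and we report no experiments. Second, Theorem 4.5 concerns exact propriety under a worst-case budget, for losses of one observation that do not know the censoring law. It does not exclude approximately proper losses, debiasing with an unbounded random number of queries [17], or a different parameterization [18]. Third, we do not claim that (1) matches the efficiency constants of the likelihood.

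## A Examples of frailty specifications

Theorem 4.5 gives the following values. The table includes all the families used in [23].

| Transform | $g(x)$ | $K^*$ |
|---|---|---|
| No frailty | $1$ | $1$ |
| Gamma, $\theta>0$ | $(1+\theta x)^{-1}$ | $3$ |
| Box–Cox, integer $\theta\ge2$ | $(1+x)^{\theta-1}$ | $\theta+1$ |
| Box–Cox, noninteger $\theta$ | $(1+x)^{\theta-1}$ | $\infty$ |
| IGG$(\alpha)$, $0<\alpha<1$, $\theta>0$ | $(1+\theta x/(1-\alpha))^{\alpha-1}$ | $\infty$ |
| Compound Poisson [1], integer $j\ge2$ | $(1+x)^{-j}$ | $j+2$ |

Box–Cox transforms with $\theta>1$ define survival models but do not come from a frailty law. Compound Poisson frailties have an atom at zero, so Corollary 4.6 does not apply to them. Multiplicities matter: $1/g=(1+x)^2$ needs four queries, while $1/g=(1+x)(1+2x)$ needs five.

## B Proofs of theorems

### B.1 Preliminary

Constants in $\lesssim$ do not depend on $n$, $K$ or the element of the sieve. We write $\mathbb P_n$ for the sample average and put $v_n=W^2L^2\log(WL)$, so that $v_n\log n=o(n)$. We use the following published results.

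**(R1)** The clipped networks of Condition 4.3 have pseudo-dimension $O(v_n)$ [2, Theorem 7]. Hence, by [10], their covering numbers satisfy
$$\sup_Q\log N(\epsilon,\cdot\,,L_2(Q))\lesssim v_n\log(2/\epsilon),\qquad0<\epsilon<1,\tag{4}$$
where $Q$ ranges over probability measures.

**(R2)** A uniformly bounded class satisfying (4) has $\mathbb E\sup_f|\mathbb P_nf-\mathbb Ef|\lesssim\sqrt{v_n/n}$ [22, Theorem 2.14.1]. If also $\mathbb Ef^2\lesssim\mathbb Ef$ on the class, then with probability tending to one, $|\mathbb P_nf-\mathbb Ef|\le\frac12\mathbb Ef+O(v_n\log n/n)$ for all $f$ [8, Theorem 19.3].

**(R3)** Functions of bounded $C^\beta$ norm on a $k$-dimensional box are approximated uniformly within $O((W/\log W)^{-2\beta/k})$ by ReLU networks of width $W$ and bounded depth [13, Theorem 1.1]. A ReLU network of width $9N+1$ and depth $j$ approximates $xy$ on $[-R,R]^2$ within $24R^2N^{-j}$ [13, Lemma 4.2].

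**(R4)** Uniformly on compact subsets of $(0,\pi)$, the Legendre polynomial of degree $K$ at $\cos\varphi$ equals $(2/(\pi K\sin\varphi))^{1/2}\cos((K+\frac12)\varphi-\frac\pi4)+O(K^{-3/2})$ [20, Theorem 8.21.2].

For a query loss, put $b(t;\nu)=\bar\ell(t,0;\nu)$ and $\alpha(t;\nu)=\bar\ell(t,1;\nu)-b(t;\nu)$. We write $D_\eta$ for the derivative with respect to $\nu$ in the direction $\eta$. In particular,
$$D_\eta\log\lambda_\nu(t)=\eta(t)+\frac{g'}{g}(A_\nu(t))\int_0^te^{\nu(s)}\eta(s)\,ds.\tag{5}$$

### B.2 Technical lemmas

Lemmas B.1–B.4 assume Conditions 4.1–4.3.

**Lemma B.1 (Metrics).** *Uniformly over $|\nu|\le2B$ and $\theta\in\Theta$,*
$$d_H^2(\psi,\psi_0)\asymp\mathbb E[l(\psi_0)-l(\psi)]\asymp\|\lambda_\psi-\lambda_0\|^2.$$

**Lemma B.2 (Capacity).** *As $\psi$ ranges over the sieve, the classes $\{l(\psi)\}$, $\{l^K(\psi)\}$ and $\{\ell_3(\psi)\}$ are uniformly bounded and satisfy (4).*

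**Lemma B.3 (Quadrature error).** *The following hold uniformly over measurable $\nu$ with $|\nu|\le2B$.*

*(i) The error of the rule on a function $f$ is $O(\mathrm{Lip}(f)/K)$. It is also $O(\mathrm{TV}(f)/\sqrt K)$, where $\mathrm{TV}$ denotes total variation.*

*(ii) Let $f(t,z)$ be bounded and Lipschitz in $t$, with fixed constants. If $\|e^\nu-f\|\le\epsilon\le1$, then*
$$\mathbb E\big[I(T<\tau)\,|A_\nu^K-A_\nu|(T,Z)\big]\lesssim\sqrt\epsilon+K^{-1/2}.$$

*(iii) As $K\to\infty$, $\mathbb E[I(T<\tau)(A_\nu^K-A_\nu)(T,Z)]\to0$.*

**Lemma B.4 (A network that finds the nodes).** *There is $c_1>0$ with the following property. If $K_n\le\exp(c_1\log^2n)$, then for large $n$ there are ReLU networks $\chi_n:[0,1]\to[0,1]$, of depth at most $L/2$ and width at most $W/3$, such that $\chi_n=1$ at every node and the Lebesgue measure of $\{\chi_n>0\}$ tends to zero.*

In the remaining lemmas, $g$ is as in Theorem 4.5.

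**Lemma B.5 (Degree bound).** *Let $\eta_0,\dots,\eta_K$ be smooth with pairwise disjoint supports. Every $K$-query loss satisfies*
$$\sum_{S\subset\{0,\dots,K\}}(-1)^{|S|}\,\bar\ell\Big(t,\delta;\nu+\sum_{j\in S}\eta_j\Big)=0.$$

**Lemma B.6 (First-order condition).** *For a loss that is strictly proper on $\mathcal O$, there are continuous functions $\kappa_\nu$ on $(0,\tau)$, indexed by $\nu\in\mathcal O$ and not all zero, such that for every smooth $\eta$,*
$$D_\eta\alpha(t;\nu)=\kappa_\nu(t)\,D_\eta\log\lambda_\nu(t),\qquad D_\eta b(t;\nu)=-\int_0^t\lambda_\nu(s)\,D_\eta\alpha(s;\nu)\,ds.\tag{6}$$

**Lemma B.7 (Consecutive powers).** *Let $X\subset(0,\infty)$ and $Y$ be open intervals, with $g'\ne0$ on $X$. Let $\phi,\gamma$ be $C^2$ functions with $\gamma'(v)=-e^v\phi'(v)$, such that $\phi'(y+\log g(x))$ is not identically zero on $Y\times X$. Suppose that for $F\in\{\phi,\gamma\}$ and $y\in Y$, the function $F(y+\log g(\cdot))$ is a polynomial on $X$, and $F'(y+\log g(\cdot))$ is a polynomial of degree at most $K-1$. Then $g$ or $1/g$ is a polynomial, and $K\ge q+q/r+1$.*

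### B.3 Proofs of the main results

**Proof of Theorem 4.4.** Put $J(\psi)=\mathbb E[I(T<\tau)l(\psi)]$, and define $J^K$ in the same way from $l^K$. Since $\delta=0$ almost surely on $\{T=\tau\}$,
$$\mathbb El^K(\psi)=J^K(\psi)-\mathbb E\big[I(T=\tau)\,G_\theta(A^K_\nu(\tau,Z))\big].\tag{7}$$
The same identity holds for $l$, $J$ and $A_\nu$. Condition 4.1 gives $|l^K-l|\lesssim|A_\nu^K-A_\nu|(T,Z)$. By Lemma B.2 and (R2), $\hat\psi$ maximizes (7) over the sieve up to $o_{\mathbb P}(1)$.

*Step 1: parameters near the truth.* Suppose $\|\lambda_\psi-\lambda_0\|\le\epsilon$, with $\epsilon$ small. The function $f=\lambda_0/g_\theta(A_\nu)$ is bounded and Lipschitz in $t$, uniformly over the sieve. Moreover $e^\nu-f=(\lambda_\psi-\lambda_0)/g_\theta(A_\nu)$. Lemma B.3(ii) therefore gives $|J^K(\psi)-J(\psi)|\lesssim\sqrt\epsilon+K^{-1/2}$.

Since $l(\psi)=\delta\log\lambda_\psi-\Lambda_\psi$, we also have $|J(\psi)-J(\psi_0)|\lesssim\epsilon$. Dropping the last term of (7), we obtain
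$$\mathbb El^K(\psi)\le J(\psi_0)+O(\sqrt\epsilon+K^{-1/2}).\tag{8}$$

*Step 2: a better parameter.* Let $\psi_s=(\nu_0+s,\theta_0)$. The differentiable function $s\mapsto\mathbb El(\psi_s)$ is maximal at $0$, so
$$\frac{d}{ds}J(\psi_s)\Big|_{s=0}=\mathbb E\big[I(T=\tau)\,A_{\nu_0}(\tau,Z)\,g_{\theta_0}(A_{\nu_0}(\tau,Z))\big]>0.$$
Fix $s\in(0,1)$ with $4\Delta:=J(\psi_s)-J(\psi_0)>0$. These numbers do not depend on $B$. Take $B\ge M+2$ so large that $G_{\theta_0}(\tau e^{M+1-B})\le\Delta$.

By (R3), there are networks $\nu_n$ of bounded depth and width at most $W/3$ that converge uniformly to $\nu_0+s$. Let $\nu_n^*$ be the clipping of $\nu_n-2B\chi_n(t/\tau)$, with $\chi_n$ from Lemma B.4. In the PF scheme, apply this construction to $h_0+s$ and add a uniform approximation of $m_0$.

Then $\psi_n^*=(\nu_n^*,\theta_0)$ lies in the sieve, $\|\nu_n^*-\nu_0-s\|\to0$, and $A^K_{\nu_n^*}(\tau,z)\le\tau e^{M+1-B}$. Lemma B.3(ii) with $f=e^{\nu_0+s}$, together with (7), gives
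$$\mathbb El^K(\psi_n^*)\ge J(\psi_0)+3\Delta-O(K^{-1/2})-o(1).$$
For $\epsilon$ small and $K_0,n$ large, this exceeds the bound (8) by at least $\Delta$. Hence $\|\lambda_{\hat\psi}-\lambda_0\|>\epsilon$ with probability tending to one. Lemma B.1 gives (a).

*Step 3: many nodes.* Before clipping, a network has at most $(W+1)^L$ affine pieces along a line, because each layer splits each piece at no more than $W$ points. On each piece $e^{\nu(\cdot,z)}$ is monotone and bounded. Lemma B.3(i) gives $|l^K-l|\lesssim(W+1)^LK^{-1/2}$, which tends to zero if $c_2$ is large. The sieve approximates $\psi_0$ uniformly, so $\mathbb El(\psi)$ at $\psi=\hat\psi$ tends in probability to $\mathbb El(\psi_0)$. Lemma B.1 gives (b).

*Step 4: the limit without frailty.* Let $G(x)=x$. Lemma B.3(iii) gives $J^K-J\to0$ uniformly. With $R(t,z)=\mathbb P(t\le T<\tau\mid Z=z)$, identity (2) gives
$$J(\nu)=\mathbb E\int_0^\tau\big\{\nu\lambda_0\,\mathbb P(T\ge t\mid Z)-e^\nu R\big\}\,dt.$$
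The integrand is maximized over $[-B,B]$ at $\nu^\dagger$, and its second derivative in $\nu$ is at most $-e^{-B}R$. Thus
$$J(\nu^\dagger)-J(\nu)\ge\tfrac12e^{-B}\big\|(\nu-\nu^\dagger)\sqrt R\big\|^2.$$

The expectation subtracted in (7) is at least $\tau e^{-B}\mathbb P(T=\tau)$. Choose networks $\nu_n$ of bounded depth and width at most $W/3$, with values in $[-B,B]$, such that $\|\nu_n-\nu^\dagger\|\to0$. They exist by (R3) and the density of smooth functions. The clipping of $\nu_n-2B\chi_n(t/\tau)$ attains the lower bound just stated and still converges to $\nu^\dagger$.

It follows that $J(\hat\nu)\to J(\nu^\dagger)$ in probability. Since $R>0$ for $t<\tau$ and $\hat\nu$ is bounded, (c) follows. ∎

**Proof of Theorem 4.5.**

*Step 1: upper bounds.* For $p\notin\{0,-1\}$, consider the hazard score
$$\bar\ell_p=-\frac\delta p\lambda_\nu(t)^p+\frac1{p+1}\int_0^t\lambda_\nu(s)^{p+1}ds.\tag{9}$$
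By (2), its risk is $\mathbb E\int_0^T\{\lambda_\nu^{p+1}/(p+1)-\lambda_0\lambda_\nu^p/p\}\,dt$. The integrand has derivative $\lambda_\nu^{p-1}(\lambda_\nu-\lambda_0)$ in $\lambda_\nu$, so it is uniquely minimized at $\lambda_0$. The hazard on $[0,c]$ determines $\nu$ there, because $A_\nu=G^{-1}(\Lambda_\nu)$. Hence (9) is strictly proper for the choices of $p$ below, for which all terms are finite and regular.

In case (b), write the polynomial as $P_0^r$, where $P_0$ is a real polynomial that is positive on $(0,\infty)$. Take $p=1/r$ if $g=P_0^r$, and $p=-1-1/r$ if $1/g=P_0^r$. Then $g^p$ and $g^{p+1}$ are $P_0$ and $P_0^{r+1}$ in some order. Both have degree at most $m=q+q/r$. In case (a), take $p=1$ and $m=0$.

Let $U_0,\dots,U_m$ be independent and uniform on $[0,1]$. For $j\le m$, the product $\prod_{i=1}^jte^{\nu(U_it)}$ is unbiased for $A_\nu(t)^j$. So $\lambda_\nu(t)^p=e^{p\nu(t)}g^p(A_\nu(t))$ has an unbiased estimate that uses $m+1$ values. The same holds for $t\lambda_\nu(U_0t)^{p+1}$, whose mean is the integral in (9). Choose one of the two terms of (9) by a fair coin and double its estimate. This is an $(m+1)$-query loss with mean (9).

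A loss with no queries is constant in $\nu$, so (a) is proved. For the rest of the proof, take a strictly proper $K$-query loss. Use Lemma B.6 to fix $\nu\in\mathcal O$ and $t\in(0,\tau)$ with $\kappa_\nu(t)\ne0$.

*Step 2: the loss cannot be deterministic.* Suppose it is. Fix $c\in(t,\tau)$ and put $\rho=\lambda_\nu\kappa_\nu$. Let $\eta$ have compact support in $(0,c)$ that avoids the points queried on input $(c,0)$ at $\nu$. Adding a multiple of $\eta$ changes no answer, so $D_\eta b(c;\nu)=0$. By (5), (6) and Fubini's theorem,
$$\int_0^c\eta(s)\Big\{\rho(s)+e^{\nu(s)}\int_s^c\rho(u)\frac{g'}g(A_\nu(u))\,du\Big\}ds=0.$$
The expression in braces is continuous, so it vanishes on $(0,c)$. Gronwall's inequality on $[t,c]$ gives $\rho(t)=0$, a contradiction.

*Step 3: reduction to two variables.* Let $g$ be nonconstant. The zeros of $g'$ are isolated and $A_\nu$ is strictly increasing. After moving $t$ slightly, we may therefore assume $g'(A_\nu(t))\ne0$.

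Choose smooth nonnegative bumps $\eta_0,\dots,\eta_{K+1}$ with disjoint supports. Let $\eta_0(t)=1$, and let the others be nonzero and supported in $(0,t)$. For small $\epsilon\in\mathbb R^{K+2}$, put $\nu_\epsilon=\nu+\sum_j\epsilon_j\eta_j$. Then
$$y:=\nu_\epsilon(t)=\nu(t)+\epsilon_0,\qquad x:=A_{\nu_\epsilon}(t)=A_\nu(t)+\sum_j\xi_j(\epsilon_j),$$
where $\xi_j(u)=\int_0^te^\nu(e^{u\eta_j}-1)$. Note that $\xi_j'(0)>0$ for $j\ge1$.

The function $v(\epsilon)=\log\lambda_{\nu_\epsilon}(t)=y+\log g(x)$ has nonzero gradient at $0$. By (6), the gradient of $\alpha(t;\nu_\epsilon)$ is a multiple of the gradient of $v$. Hence, near $0$, we have $\alpha(t;\nu_\epsilon)=\phi(v(\epsilon))$ for a $C^2$ function $\phi$ with $\phi'(v(0))\ne0$.

Define $\gamma$ by $\gamma'(v)=-e^v\phi'(v)$ and $\gamma(v(0))=0$. Integrate the second identity in (6) along the segment from $\nu$ to $\nu_\epsilon$, and differentiate in time. This gives
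$$\gamma(v(\epsilon))=\frac{\partial}{\partial s}\big\{b(s;\nu_\epsilon)-b(s;\nu)\big\}\Big|_{s=t}.$$
Lemma B.5 applies to $\alpha(t;\cdot)$, and to $b(s;\cdot)$ for every $s$. So, for $F\in\{\phi,\gamma\}$, every small mixed difference of $F(v(\epsilon))$ in $K+1$ distinct coordinates is zero.

*Step 4: the lower bound.* Use the coordinates $1,\dots,K+1$ first. They fix $y$ and move $x$ by arbitrary small increments. All small differences of order $K+1$ of the continuous function $x\mapsto F(y+\log g(x))$ therefore vanish. On a small rectangle $Y\times X$, this function is a polynomial in $x$ of degree at most $K$. Let $c_F(y)$ be its coefficient of $x^K$.

Now use the coordinates $0,\dots,K$. The difference in the coordinates $1,\dots,K$, with increments $u_1,\dots,u_K$ in $x$, equals $K!\,c_F(y)\,u_1\cdots u_K$. It is unchanged when $\epsilon_0$ moves, so $c_F$ is constant. Differentiating in $y$ shows that $F'(y+\log g(\cdot))$ has degree at most $K-1$. Lemma B.7 now gives (c) and the lower bound in (b). ∎

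**Proof of Corollary 4.6.** The function $g$ is the mean of $\omega$ under exponential tilting, and $-g'$ is the corresponding variance. So $g$ is positive and strictly decreasing, and cannot be a polynomial.

Suppose $1/g$ is a polynomial. Since $\omega>0$, we have $\int_1^\infty g=\infty$, which forces degree one. Write $1/g=u+vx$ with $v>0$. Positivity and integrability at $0$ give $u>0$. Then $e^{-G(x)}=(1+vx/u)^{-1/v}$, the Laplace transform of a gamma law. Conversely, every gamma law has $q=r=1$. ∎

**Proof of Theorem 4.7.**

*Step 1: a reference parameter.* For gamma frailty, $g_\theta=e^{-\theta G_\theta}$, so $\nu=\log\lambda_\psi+\theta\Lambda_\psi$. Put
$$\nu^\theta=\log\lambda_0+\theta\Lambda_0=\nu_0+(\theta-\theta_0)\Lambda_0.$$
Each pair $(\nu^\theta,\theta)$ has hazard $\lambda_0$. The functions $\nu^\theta$ have uniformly bounded $C^\beta$ norm, and we take $B$ above this bound and above $M$. On the sieve, $\|\nu-\nu^\theta\|\lesssim\|\lambda_\psi-\lambda_0\|$.

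In the FN scheme, attach to $\psi$ the reference $\psi^\circ=(\nu^\theta,\theta)$. In the PF scheme, take $\psi^\circ=\psi_0$. We claim that in both cases
$$\|\nu-\nu^\circ\|+|\theta-\theta^\circ|\lesssim\|\lambda_\psi-\lambda_0\|.\tag{10}$$

Only the PF case needs an argument. Let $\mathcal A$ be the closed subspace of additive functions in $L_2(dt\otimes\mathbb P_Z)$. If $\Lambda_0\in\mathcal A$, then for almost all $(z,z')$ the continuous function $\Lambda_0(\cdot,z)-\Lambda_0(\cdot,z')$ is constant. It vanishes at $0$, so $m_0(z)=m_0(z')$, contrary to assumption. Thus $\mathrm{dist}(\Lambda_0,\mathcal A)>0$. Since $\nu-\nu_0\in\mathcal A$, we have $|\theta-\theta_0|\,\mathrm{dist}(\Lambda_0,\mathcal A)\le\|\nu-\nu^\theta\|$, which proves (10).

*Step 2: a variance bound.* Let $f_\psi=\ell_3(\psi)-\ell_3(\psi^\circ)$. By (3) and Condition 4.2, $\mathbb Ef_\psi\asymp\|\lambda_\psi-\lambda_0\|^2$. From (1),
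$$|f_\psi|\lesssim|\theta-\theta^\circ|+\delta\,|\nu-\nu^\circ|(T,Z)+T\sum_{j=1}^2|\nu-\nu^\circ|(s_j,Z).$$
Together with (2) and (10), this gives $\mathbb Ef_\psi^2\lesssim\mathbb Ef_\psi$. The class $\{f_\psi\}$ satisfies (4) by Lemma B.2, because $\ell_3(\psi^\circ)$ is uniformly Lipschitz in $\theta$.

*Step 3: the rate.* By (R3), there is $\tilde\psi$ in the sieve that has the same reference as $\hat\psi$ and lies within $O((W/\log W)^{-2\beta/d_*})$ of that reference in the uniform norm. Then $\mathbb P_nf_{\hat\psi}\le\mathbb P_nf_{\tilde\psi}+1/n$. The inequality in (R2) is uniform, so it applies to both functions. With probability tending to one,
$$\|\lambda_{\hat\psi}-\lambda_0\|^2\lesssim(W/\log W)^{-4\beta/d_*}+\frac{v_n\log n}{n}.$$
Both terms are of order $n^{-2\beta/(2\beta+d_*)}$ up to logarithmic factors. Lemma B.1 completes the proof. ∎

### B.4 Proofs of technical lemmas

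**Proof of Lemma B.1.** The log-likelihood ratio $l(\psi)-l(\psi_0)$ is uniformly bounded, so the Kullback–Leibler divergence and the squared Hellinger distance are comparable. By (2), the divergence equals
$$\mathbb E\int_0^T\{\lambda_0\log(\lambda_0/\lambda_\psi)-\lambda_0+\lambda_\psi\}\,dt.$$
Both hazards are bounded above and away from zero, so the integrand is comparable to $(\lambda_\psi-\lambda_0)^2$. By Condition 4.2, $\mathbb P(T\ge t\mid Z)$ is bounded away from zero on $[0,\tau]$. ∎

**Proof of Lemma B.2.** Boundedness is immediate. At an observation $o$, which includes $s_1,s_2$ in the case of $\ell_3$, each of the three losses changes by at most a constant times
$$|\theta-\theta'|+\int|\nu-\nu'|\,d\pi_o.$$
Here $\pi_o$ is a probability measure that puts half its mass at $(T,Z)$. It spreads the other half over $[0,T]\times\{Z\}$ uniformly, by the quadrature weights, or on the two random points, respectively. Given $Q$, cover the networks in $L_2(\int\pi_o\,dQ(o))$ using (R1), cover $\Theta$ by a grid, and apply Jensen's inequality. ∎

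**Proof of Lemma B.3.** (i) By Jackson's theorem, $f$ is within $O(\mathrm{Lip}(f)/K)$ of a polynomial of degree $K$. Positivity and exactness of the rule give the first bound. Sandwiching an indicator between ramps of slope $\sqrt K$ then gives
$$\sup_{0\le x\le1}\Big|\sum_{x_k\le x}w_k-x\Big|\lesssim K^{-1/2}.\tag{11}$$
The second bound follows by integration by parts.

(ii) The quadrature error for $f$ is $O(1/K)$, and the exact integral of $|e^\nu-f|$ has mean $O(\epsilon)$. It remains to bound the quadrature sum of $|e^\nu-f|$. By (11), the nodes $x_k\le\sqrt\epsilon$ have total weight $O(\sqrt\epsilon+K^{-1/2})$. For any other node, $x_kT$ has conditional density $O(\epsilon^{-1/2})$ on $\{T<\tau\}$, because $T$ has a bounded conditional density there. These nodes contribute $O(\sqrt\epsilon)$ in total.

(iii) Let $p_z$ be the conditional density of $T$ on $[0,\tau)$, extended by zero. For $x\in(0,1]$,
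$$\mathbb E\big[I(T<\tau)\,Te^{\nu(xT,z)}\mid Z=z\big]=\int e^{\nu(s,z)}k_{x,z}(s)\,ds,\qquad k_{x,z}(s)=sx^{-2}p_z(s/x).$$
The map $x\mapsto k_{x,z}$ is continuous from $(0,1]$ to $L_1$, with norm at most $\tau$. By (11), $\sum_{x_k>0}w_kk_{x_k,z}\to\int_0^1k_{x,z}\,dx$ in $L_1$, and the weight at $0$ tends to zero. Since $e^\nu$ is bounded, dominated convergence in $z$ gives the claim uniformly in $\nu$. ∎

**Proof of Lemma B.4.** Let $N=\lfloor W/30\rfloor$. If $K\le N$, use a sum of narrow hat functions, which needs at most $3(K+1)$ neurons in one layer. So assume $K>N$. By a diagonal argument, it suffices to fix $\eta\in(0,1/10)$ and obtain measure at most $9\eta$ for large $n$, with $c_1$ independent of $\eta$.

Write $u=1-2x=\cos\varphi$ with $\varphi\in[0,\pi]$. Let $K'=K$ for Clenshaw–Curtis and $K'=4K+2$ for Gauss–Legendre. For large $n$, each node with $|u|\le1-\eta$ satisfies
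$$\mathrm{dist}\big(\varphi,(\pi/K')\mathbb Z\big)\le\eta/K'.$$
Indeed, this distance is zero for the first rule and $O_\eta(K^{-2})$ for the second, by (R4). Put $H=\lceil\log(2K')/\log N\rceil+1$.

*Lifting to the circle.* On $|u|\le1-\eta$, we compute $(1-u^2)^{-1/2}$ by Newton's iteration
$$\zeta\mapsto\tfrac12\zeta\{3-(1-u^2)\zeta^2\}.$$
One exact step turns a relative error $e$ into $-\frac32e^2-\frac12e^3$. Start from the linear interpolant on $N$ equal intervals. Its relative error is $|e_0|=O_\eta(N^{-2})\le\frac14N^{-1}$.

In step $j$, perform the four multiplications by the networks of (R3) with depth $2^j+1$. By induction, for large $n$,
$$|e_j|\le2e_{j-1}^2+O_\eta(N^{-2^j-1})\le\tfrac14N^{-2^j}.$$
Stop as soon as $2^j\ge H$, and multiply by $1-u^2$ at the same precision. The result $y$ satisfies $|y-\sin\varphi|=O_\eta(N^{-H})\le\eta/K'$, and in particular $y>0$. The depths form a geometric series, so the total depth is $O(H)$ with an absolute constant. The width is $9N+O(1)$.

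*Folding the angle.* Let $\sigma_j=N^j\pi/(2K')$. On the sector of angles $[0,\min(\pi,\sigma_{j+1})]$, let $\Pi_j$ preserve the radius and replace the angle $\varphi$ by $\mathrm{dist}(\varphi,2\sigma_j\mathbb Z)$. This map is continuous, and it is a linear isometry between consecutive rays of angle $i\sigma_j$.

Across such a ray, the linear map changes by a vector multiple of $y\cos(i\sigma_j)-u\sin(i\sigma_j)$. In the upper half-plane, this form is positive exactly beyond the ray. There are fewer than $N$ interior rays, so one ReLU layer of width $N+O(1)$ computes $\Pi_j$.

Since $\sigma_H\ge\pi$ and $2\sigma_{j+1}\mathbb Z\subset2\sigma_j\mathbb Z$, the composition $\Pi_0\circ\dots\circ\Pi_{H-1}$ is defined on the upper half-plane and replaces $\varphi$ by $\mathrm{dist}(\varphi,(\pi/K')\mathbb Z)$. It is $1$-Lipschitz. Its second coordinate $F$ at $(u,y)$ is therefore within $\eta/K'$ of $\sin\mathrm{dist}(\varphi,(\pi/K')\mathbb Z)$.

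*The output.* Define
$$\chi=\min\Big\{1,\ \Big(3-\frac{K'F}{\eta}\Big)_++\Big(\frac{|u|-1+2\eta}{\eta}\Big)_+\Big\}.$$
The second summand makes $\chi=1$ on $|u|\ge1-\eta$. At the remaining nodes $F\le2\eta/K'$, so $\chi=1$ there too.

If $\chi>0$, then either $|u|>1-2\eta$ or $\mathrm{dist}(\varphi,(\pi/K')\mathbb Z)<2\pi\eta/K'$. The set of such $x$ has measure at most $2\eta+2\pi\eta<9\eta$. The width is at most $W/3$. The depth is $O(H)=O(1+c_1a_1^{-1}\log n)$, which is at most $L/2$ when $c_1$ is small. ∎

**Proof of Lemma B.5.** Fix the seed. The answer to a query depends on at most one of the indicators $I(j\in S)$. The output is therefore computed by a decision tree that reads at most $K$ of the $K+1$ indicators. Each leaf corresponds to a subcube with a free coordinate, on which the output is constant. Such a subcube contributes zero to the alternating sum. Now average over the seed. ∎

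**Proof of Lemma B.6.** Let $S_\nu=e^{-\Lambda_\nu}$. The risk under $\nu$ and $C\equiv c$ is stationary at $\nu$, so
$$\int_0^cD_\eta(\alpha+b)(s;\nu)\,\lambda_\nu(s)S_\nu(s)\,ds+S_\nu(c)\,D_\eta b(c;\nu)=0.$$
Hence $D_\eta b$ vanishes at $0$ and is $C^1$ on $(0,\tau)$. Differentiating in $c$ gives $\partial_cD_\eta b=-\lambda_\nu D_\eta\alpha$, which is the second identity in (6).

This identity holds for all $\nu\in\mathcal O$. Integrate it over $[t_1,t_2]\subset(0,\tau)$ and differentiate in another direction $\zeta$. By the symmetry of second derivatives,
$$\int_{t_1}^{t_2}\big(D_\zeta\lambda_\nu\,D_\eta\alpha-D_\eta\lambda_\nu\,D_\zeta\alpha\big)\,ds=0.$$
The integrand is continuous, so it vanishes everywhere on $(0,\tau)$. By (5), a narrow bump $\zeta$ at $t$ has $D_\zeta\log\lambda_\nu\ne0$ near $t$. Thus $\kappa_\nu=D_\zeta\alpha/D_\zeta\log\lambda_\nu$ is well defined and continuous, and it satisfies the first identity in (6).

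If every $\kappa_\nu$ were zero, then by (6) the mean loss would be constant on the convex set $\mathcal O$. This contradicts strict propriety. ∎

**Proof of Lemma B.7.** Let $\mathcal D=(g/g')\,d/dx$ on $X$. For any differentiable $F$,
$$\mathcal D\{F(y+\log g)\}=F'(y+\log g).\tag{12}$$
Let $V$ be the complex span of the functions $\phi'(y+\log g(\cdot))$ for $y\in Y$. It is a nonzero space of polynomials of degree at most $K-1$. So is $gV$, because $\gamma'(y+\log g)=-e^yg\,\phi'(y+\log g)$. By (12) with $F=\phi$ and $F=\gamma$, every element of $V$ or $gV$ is the image under $\mathcal D$ of a polynomial.

By (12), $\mathcal D$ maps a generator of $V$ to its derivative in $y$. That derivative is a pointwise limit of elements of the finite-dimensional space $V$, so it lies in $V$. Hence $\mathcal D$ has an eigenvector in $V$, with some eigenvalue $p\in\mathbb C$. Solving $\mathcal DR=pR$ shows that the eigenvector is a multiple of $g^p$.

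It follows that $g^p$ and $g^{p+1}$ are polynomials on $X$, of degree at most $K-1$. Their ratio $g$ is a nonconstant rational function on $X$, and by analyticity on all of $(0,\infty)$.

Suppose $p\in\{0,-1\}$. Then $1$ belongs to $V$ or $gV$, so $\mathcal DR=1$ for some polynomial $R$. This says $R'=g'/g$, which is impossible because $g'/g$ has a pole.

At any complex zero or pole of $g$, of order $k\ne0$, compare the residues of the logarithmic derivatives of $g$, $g^p$ and $g^{p+1}$. This shows that $pk$ and $(p+1)k$ are nonnegative integers. So $p$ is real. A zero of $g$ forces $p>0$, and a pole forces $p<-1$. Zeros and poles cannot both occur, so $g$ or $1/g$ is a polynomial $P$.

Put $s=p$ in the first case and $s=-p-1$ in the second. Then $s>0$, and $s$ times each root multiplicity of $P$ is an integer. By Bézout's identity $sr$ is an integer, so $s\ge1/r$. One of $g^p$ and $g^{p+1}$ equals $P^{s+1}$. Therefore
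$$K-1\ge(s+1)q\ge q+q/r.\qquad∎$$

For the negative log-likelihood, $\phi(v)=-v$. The space $V$ then consists of constants, so $p=0$, which the proof excludes. Thus the gamma likelihood with $\theta>0$ is not the mean of any finite-query loss, as claimed in Section 5.
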